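# Sharing shifts among days: a logarithmic threshold for minimum shift design with core hours

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the minimum shift design problem ($MSD$) a shift is paid for once, on however many of the $h$ days it is used. We ask how much difficulty this sharing causes by itself. To isolate it, we study instances with *core hours*: all shifts contain a common time of day, the requirements can and must be met exactly, and any time at which they rise can be combined into a shift with any time at which they fall. Let $N$ be the number of these times. Designing each day separately gives ratio $O(h)$.

When the individual rises and falls are bounded by a constant, we show that there is a threshold at $h=\Theta(\log N)$. Ratio $1+o(1)$ is achievable for up to a small multiple of $\log N$ days, and a constant ratio for $O(\log N)$ days. No constant ratio is achievable for $\omega(\log N)$ days unless $P=NP$. For bounded changes and arbitrary $h$ we give a randomized $O((h\log h)^{1/3})$-approximation. For changes of size polynomial in $N$ we obtain ratio $2+o(1)$ for up to $\log N/(11\log\log N)$ days, and hence for every fixed number of days.

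## 1 Introduction

An instance of $MSD$ prescribes the number $b_{i,j}$ of workers needed in timeslot $i$ of day $j$, for $h$ days. It also lists *shift types*, each given by a range of starting times and a range of lengths. A solution selects shifts of these types and staffs them separately on each day. It should meet the requirements with few distinct shifts.

[Di Gaspero *et al.*, 2007] relate $MSD$ to fixed-charge flows and prove that it is hard to approximate within a logarithmic factor. Their proof uses one day and an arbitrary list of permitted shifts. Their example from practice has seven days and only four types. There, a shift chosen for Monday is free on Tuesday, and the single-day analysis does not address this coupling. Suppose, then, that the shift types place no obstacle in our way. *How many days can share their shifts before the problem becomes hard to approximate?*

We study this question for a workplace with core hours. For example, let the only type be the morning type of [Di Gaspero *et al.*, 2007], with starting times 06:00–08:00 and lengths 7h–9h. Let the requirement build up between 06:00 and 07:00 and decline to zero between 14:00 and 15:00. Every arrival time can then be paired with every departure time. One day is easy to approximate within a factor of 2, which gives ratio $2h$ for $h$ days.

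One might expect the ratio to grow steadily with $h$. In fact it does not grow at all until $h$ is close to $\log N$, where $N$ is the number of times of day at which the requirement ever changes. Table 1 summarizes the results. Here $W$ is the largest single change, $\beta>0$ is an absolute constant, $\eta>0$ is any constant, and logarithms are binary.

| Changes | Days | Ratio |
|---|---|---|
| $W\le N^{O(1)}$ | $h\le \log N/(11\log\log N)$ | $2+o(1)$ |
| $W$ fixed | $h\le(1-\eta)\log N/\log(W+1)$ | $1+o(1)$ |
| $W$ fixed | any $h$ | $O(1+h/\log N)$ |
| $W$ fixed | any $h\ge2$ | $O((h\log h)^{1/3})$, randomized |
| $W=1$ | $h\le C\log N$, $C$ a large constant | $C^{\beta}$ is NP-hard |

Table 1: Approximability of $MSD$ with core hours.

The threshold has a simple explanation. With few days, most arrival times behave like many others over the whole horizon, so they can be treated in bulk. With $C\log N$ days, the pattern of days on which a time is needed can identify that time. Such patterns can make unwanted shifts uneconomical, and so take over the role of a list of permitted shifts.

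Section 2 states the results and Section 3 gives the algorithms. The remaining proofs are in the appendices.

### Related work

**Work on shift scheduling:** The closest work is [Di Gaspero *et al.*, 2007]. Its heuristics have no approximation guarantee, and its lower bound does not apply to a single shift type. We know of no earlier ratio sublinear in $h$ for instances with core hours.

**Flow-related work:** For $h=1$ our problem is pure fixed-charge transportation with uniform costs [Chen *et al.*, 2025], also known as minimum common integer partition. It is APX-hard [Chen *et al.*, 2008] and has a $6/5$-approximation [Tong and Lin, 2014], which yields $6h/5$ for $h$ days.

Choosing one sparse graph for many supply and demand scenarios is the subject of process flexibility design. The chains of Section 3.3 are due to [Jordan and Graves, 1995]. The usefulness of well-connected sparse graphs, on which Section 3.4 relies, is studied in [Chou *et al.*, 2011]. [Luo *et al.*, 2023] treat an explicit list of scenarios, as we do, using a group-sparse relaxation.

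**Techniques:** Section 3.1 uses a configuration linear program in the manner of [Karmarkar and Karp, 1982]. [Wang, 2026] applies a similar program, with the same count of fractional vertices, to couplings of scalar distributions. Encoding Label-Cover by paths is standard in network design [Dodis and Khanna, 1999; Even *et al.*, 2002]. Those reductions choose their own graph and costs, whereas ours must work in the complete bipartite graph with unit costs. We simulate costs by means of days, using a small almost independent sample space in the sense of [Naor and Naor, 1993].

## 2 Theoretical results

We say that an instance has *core hours* if the following hold.

1. No permitted shift passes midnight, and some time of day lies in the interior of every permitted shift.
2. The requirements can be met without excess or shortage.
3. If the requirement rises at time $u$ on some day and falls at time $v$ on some day, then the shift from $u$ to $v$ is permitted.

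Here each day's requirement is taken to be zero before the day begins and after it ends. As in the theoretical part of [Di Gaspero *et al.*, 2007], deviation takes precedence over the number of shifts. Thus $OPT$ is the least number of shifts in a solution without deviation, and all our algorithms return such solutions.

Let $A$ be the set of times at which the requirement rises on some day, the *sources*. Let $B$ be the set of times at which it falls on some day, the *sinks*. For $u\in A\cup B$, the vector $w_u\in\mathbb Z_{\ge0}^h$ lists the size of the change at $u$ on each day. Then $N=|A|+|B|$, and $W$ is the largest entry of any $w_u$. Inequalities between vectors are meant coordinatewise.

A *partial plan* puts a vector in $\mathbb R_{\ge0}^h$ on each edge of a graph $G\subseteq A\times B$, so that the vectors at each vertex $u$ sum to at most $w_u$. The vertex is *saturated* if they sum to $w_u$. A *plan* saturates every vertex.

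**Claim 1** *$OPT$ is the least number of edges in a plan, and every plan can be turned in polynomial time into a solution using only its edges as shifts. In particular, $OPT\ge N/2$.*

**Claim 2** *A partial plan with $R$ unsaturated vertices can be completed to a plan, in polynomial time, by adding at most $hR$ edges.*

Both claims are proved in Appendix A. For $W=1$, call $u$ *active* on day $j$ if the $j$th entry of $w_u$ is 1. The task is then to find a smallest graph in which the active vertices of every day have a perfect matching.

**Theorem 2.1** *There are deterministic algorithms with the following guarantees on instances with core hours.*

*(a) At most $OPT+2h^2W(W+1)^h$ shifts, in time polynomial in the input size and $(W+1)^h$.*

*(b) For $0<\epsilon\le1$, at most $(2+\epsilon)OPT+4hK^2$ shifts, in time polynomial in the input size and $K$. Here $K=(c\,\epsilon^{-1}h\log N\log 2W)^h$ for an absolute constant $c$.*

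**Theorem 2.2** *For fixed $W$, instances with core hours and $h\ge2$ days admit a randomized polynomial-time algorithm with expected ratio $O((h\log h)^{1/3})$.*

These two theorems are proved in Section 3. The next is proved in Appendix B.

**Theorem 2.3** *There is a constant $\beta>0$ such that the following hold for instances with core hours, $W=1$, and the single shift type with starting times 06:00–08:00 and lengths 7h–9h.*

*(a) For every sufficiently large constant $C$, approximation within $C^\beta$ is NP-hard on instances with $h\le C\log N$.*

*(b) Unless $NP\subseteq DTIME(2^{\mathrm{polylog}\,n})$, no polynomial-time algorithm has ratio $O(h^\beta)$, or ratio $2^{\log^{1-\eta}N}$ for a constant $\eta>0$.*

**Corollary 2.4** *The ratios in the first three rows of Table 1 are achieved in polynomial time on instances with core hours, where $o(1)$ refers to $N\to\infty$. For fixed $W$, the instances with core hours and $h\le f(N)$ admit a constant ratio if $f(N)=O(\log N)$. Unless $P=NP$, they admit none if $f(N)/\log N\to\infty$.*

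**Proof.** By Claim 1, an additive term $o(N)$ is $o(OPT)$. For the first row, take $\epsilon=1/\log N$ in Theorem 2.1(b). For large $N$ we get $K\le(\log N)^{5h}\le N^{5/11}$, so $4hK^2=o(N)$. For the second row, use Theorem 2.1(a) and $(W+1)^h\le N^{1-\eta}$.

For the third row, divide the days into $\lceil h/h_0\rceil$ batches of at most $h_0=\lceil\log N/(2\log(W+1))\rceil$ days. Each batch has optimum at most $OPT$, so Theorem 2.1(a) serves it with $OPT+o(N)$ shifts. Take the union over the batches. The negative statement follows from Theorem 2.3(a). □

The additive term in Theorem 2.1(a) has to be exponential. By Theorem 2.3(a), a polynomial-time algorithm returning $O(OPT)+2^{o(h)}$ shifts for $W=1$ would imply $P=NP$.

## 3 Approximation algorithms

### 3.1 Pooling the parts

A plan splits each $w_u$ into *parts*, namely the vectors on the edges at $u$. Since all pairs are permitted, splits chosen at the individual vertices fit together as soon as every part occurs equally often among the sources and among the sinks.

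Let $\mathcal P$ be a set of at most $K$ possible parts. For each vertex $u$, let $\mathcal C_u\subseteq\mathbb Z_{\ge0}^{\mathcal P}$ be a family of multisets of parts. Suppose each member $c$ has size $|c|=\sum_\tau c(\tau)\le L$. Call a choice of vectors $(c_u)$ *balanced* if $\sum_{u\in A}c_u=\sum_{v\in B}c_v$. Its *size* is $\sum_{u\in A}|c_u|$.

**Claim 3** *Suppose that some choice $c_u\in\mathcal C_u$ is balanced and has size at most $OPT$. Given an oracle that minimizes linear functions over each $\mathcal C_u$, we can find vectors $\bar c_u\in\mathrm{conv}\,\mathcal C_u$ and integer vectors $0\le\hat c_u\le\bar c_u$ such that*

- *$(\hat c_u)$ is balanced and has size at most $OPT$;*
- *$\hat c_u=\bar c_u$ for all but at most $K(1+\min\{K,L\})$ vertices.*

*The running time is polynomial in $N$, $K$ and $\log L$.*

**Proof.** Use variables $\lambda_{u,c}\ge0$ with $\sum_{c\in\mathcal C_u}\lambda_{u,c}=1$, and put $\bar c_u=\sum_c\lambda_{u,c}c$. Minimize the size of $(\bar c_u)$ subject to its being balanced. This linear program has value at most $OPT$ and at most $N+K$ equations. The oracle separates its dual, so the ellipsoid method finds a basic optimal solution [Grötschel *et al.*, 1988].

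This solution has at most $N+K$ positive variables, and every vertex has at least one. Hence at most $K$ vertices have a fractional $\bar c_u$. Round these vectors down. Each loses at most $\min\{K,L\}$ in total, so balance is restored by deleting at most $K\min\{K,L\}$ surplus parts. Each deletion affects one vertex. □

### 3.2 Small changes

**Proof of Theorem 2.1(a).** Let $\mathcal P=\{0,\dots,W\}^h\setminus\{0\}$, and let $\mathcal C_u$ consist of the multisets with sum exactly $w_u$. We may take $K=(W+1)^h$ and $L=hW$. An optimal integral plan provides the choice required by Claim 3. For prices $\pi_\tau$, the oracle is the recurrence
$$F(0)=0,\qquad F(z)=\min_{\tau\in\mathcal P,\ \tau\le z}\big(\pi_\tau+F(z-\tau)\big).$$

Pair the parts of $(\hat c_u)$ at the sources with equal parts at the sinks. This gives a partial plan with at most $OPT$ edges. It has at most $K(1+hW)\le2hWK$ unsaturated vertices, and Claim 2 completes it. □

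### 3.3 Large changes

For large $W$ we must round the parts, and then paired parts no longer agree exactly. Repairing each discrepancy by Claim 2 would bring back the factor $h$. Instead, we pass the discrepancies along a chain whose edges serve all days at once.

Put $\ell=\lceil2h/\epsilon\rceil$ and $\delta=1/(12\ell)$.

**Claim 4** *Let $k\le\ell$ and $\tau\in\mathbb R_{\ge0}^h$. Let $p_1,\dots,p_k$ be supply vectors and $p'_1,\dots,p'_k$ demand vectors, all between $(1-\delta)\tau$ and $(1+2\delta)\tau$. Then a partial plan with $2k-1$ edges saturates all of them except $p_k$ and $p'_1$.*

**Proof.** For $0\le i\le k$ let
$$y_i=\tau/2+\sum_{t\le i}(p_t-p'_t).$$
Since $3\delta\ell=1/4$, we have $\tau/4\le y_i\le3\tau/4$. Send $p_i-y_i\ge0$ from supply $i$ to demand $i$. For $i<k$, send $y_i$ from supply $i$ to demand $i+1$.

Every supply but the last is used up, and the last sends at most $p_k$. Demand $i>1$ receives $p_i-y_i+y_{i-1}=p'_i$. The first demand receives $p'_1-\tau/2$. □

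**Proof of Theorem 2.1(b).**

*The grid.* Let $d=\lceil\log N\rceil$, and let $\kappa$ be the least integer with $2^{1-\kappa}\le\delta/(d+1)$. For an integer $z\ge0$, obtain $\mathrm{rd}(z)$ by keeping its leading $\kappa$ binary digits and setting the others to zero. Then
$$\Big(1-\frac{\delta}{d+1}\Big)z\le\mathrm{rd}(z)\le z. \tag{1}$$
Let $\Gamma=\{\mathrm{rd}(z):0\le z\le W\}$ and $\mathcal P=\Gamma^h\setminus\{0\}$. We have $|\Gamma|\le2^\kappa(1+\log W)$ and $2^\kappa\le4(d+1)/\delta$. Hence $|\Gamma|^h\le K$ for a suitable constant $c$.

*The families.* Consider complete binary trees of depth $d$ with labels in $\Gamma^h$, in which every inner label is $\mathrm{rd}$ of the sum of its two children, taken coordinatewise. Let $\mathcal C_u$ consist of the multisets of nonzero leaf labels of those trees whose root label $\rho$ satisfies $(1-\delta)w_u\le\rho\le w_u$. These multisets have size at most $2N$. The oracle is a dynamic program that stores the cheapest tree for each height and root label. It takes time polynomial in $d$ and $K$.

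Apply $\mathrm{rd}$ to the edge vectors of an optimal integral plan. Place the at most $N$ rounded vectors at $u$ on the leaves of a tree, and fill the other leaves with zeros. Each contribution to the root is rounded $d+1$ times, so by (1) the root label lies between $(1-\delta)w_u$ and $w_u$. Thus Claim 3 applies. Let $\bar c_u$ and $\hat c_u$ be its output.

*Rescaling.* By (1), the sum $s$ of the leaves of any tree satisfies $(1-\delta)s\le\rho\le s$. By convexity, $\bar s_u=\sum_\tau\bar c_u(\tau)\tau$ therefore satisfies
$$(1-\delta)w_u\le\bar s_u\le w_u/(1-\delta).$$
In each coordinate where $w_u$ is nonzero, multiply all parts of $\hat c_u$ by the ratio of $w_u$ to $\bar s_u$. In the other coordinates these parts are zero. A copy of $\tau$ becomes a *piece* between $(1-\delta)\tau$ and $(1+2\delta)\tau$. The pieces at $u$ sum to at most $w_u$, with equality for all but at most $K+K^2$ vertices.

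*Chaining.* For each $\tau$, equally many source pieces and sink pieces come from $\tau$. Divide them into groups with $\ell$ pieces on each side and at most one smaller group. Apply Claim 4 to each group, and attach every piece to its vertex.

This uses at most $2\,OPT$ edges. There are at most $OPT/\ell+K$ groups, so the number of unsaturated vertices is at most
$$K+K^2+2(OPT/\ell+K)\le2\,OPT/\ell+4K^2.$$
Claim 2 adds at most $\epsilon\,OPT+4hK^2$ edges. □

### 3.4 Long horizons

**Proof of Theorem 2.2.** We first reduce to $W=1$. Replace $u$ by $W$ copies, where the $k$th copy is active on the days on which $w_u$ is at least $k$. Discard copies that are never active. Joining all copies of adjacent vertices shows that $OPT$ grows by a factor of at most $W^2$. A plan for the copies gives a plan for the original vertices with no more edges.

Now let $W=1$. Find $z\in\mathbb R_{\ge0}^{A\times B}$ of least total weight such that the active vertices of each day have a fractional perfect matching bounded by $z$. This linear program has value at most $OPT$.

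Put $\mu=(h\ln h)^{1/3}$. Choose each pair $e$ independently with probability $\min\{1,\mu(z_e+1/N)\}$. The expected number of chosen edges is at most $\mu(OPT+N/4)$. Then, on each day, take a maximum matching of the active vertices and complete it with new edges.

Consider a day with $m\ge1$ active sources, and let $D$ be its number of new edges. If $D\ge t$, König's theorem gives sets $S$ of active sources and $S'$ of active sinks with $|S|+|S'|=m+t$ and no chosen edge between them. The fractional matching puts weight at least $t$ on $S\times S'$. So a fixed such pair of sets has no chosen edge with probability at most
$$\exp\big(-\mu t-\mu|S||S'|/N\big). \tag{2}$$

*Days with $m\le16N\ln h/\mu$.* There are at most $4^m$ pairs of sets, so
$$\mathbb E D\le\sum_{t\ge1}\min\{1,4^me^{-\mu t}\}\le\frac{m\ln4+1}{\mu}\le\frac{3m}{\mu}.$$
These days together contribute at most $48Nh\ln h/\mu^2=48\mu N$.

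*The other days.* Take $t=\lceil m/h\rceil$. The smaller set has some size $s\ge t$. The larger has at least $m/2$ elements and omits $s-t$ active vertices of its side. For given $s$ there are thus at most $2(em/s)^{2s}\le2(eh)^{2s}$ pairs of sets, and for each of them (2) is at most $h^{-8s}$. As $h\ge2$,
$$\Pr[D\ge t]\le2\sum_{s\ge1}h^{-3s}\le1/h.$$
Hence $\mathbb E D\le2m/h\le N/h$, and these days together contribute at most $N$.

Since $N\le2\,OPT$, the expected total is $O(\mu)\,OPT$. □

## 4 Conclusions

For instances with core hours and bounded changes, sharing shifts among $O(\log N)$ days permits a constant approximation ratio. Unless $P=NP$, sharing them among $\omega(\log N)$ days does not, even with a single shift type. The guarantees of Theorem 2.1 are asymptotic. Its additive terms are too large to give useful bounds at the usual 15-minute resolution.

Three gaps remain. We have not shown that the factor 2 in Theorem 2.1(b) is optimal. For polynomially large changes, we locate the threshold only up to a factor of order $\log\log N$. For long horizons, the correct exponent of $h$ is only known to lie between $\beta$ and $1/3$.

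## A The relation between shifts and plans

**Proof of Claim 1.** No shift ends before the core time, and none starts after it. So before the core time, the change in staffing at any moment is the number of workers who start then. After the core time, it is minus the number who leave.

Staffing equals the requirement exactly when all their changes agree. Hence a solution without deviation uses only shifts in $A\times B$, and these solutions are precisely the integral plans. On a fixed graph, each day is a transportation problem with integer data. If it has a real solution, a maximum flow computation finds an integral one. Finally, every vertex needs an edge, so $OPT\ge N/2$. □

**Proof of Claim 2.** On each day, the remaining supplies and demands have equal totals. Repeatedly join a source and a sink with positive remainders and send the smaller remainder. Each step exhausts a vertex for that day, so each day takes at most $R$ steps. □

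## B A hardness result for one shift type

A Label-Cover instance consists of a bipartite graph, label sets $\Sigma$ and $\Sigma'$ for its two sides, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e=UV$. We call these edges *constraints*. A labeling satisfies $e$ if $\pi_e$ maps the label of $U$ to the label of $V$.

**Theorem B.1** [Arora *et al.*, 1998; Feige, 1998; Raz, 1998] *There is a constant $0<\gamma\le1$ such that, for every $r\ge1$, a 3-SAT formula of size $n$ can be mapped in time $n^{O(r)}$ to a $15^r$-regular Label-Cover instance with $|\Sigma|,|\Sigma'|\le7^r$. If the formula is satisfiable, some labeling satisfies all constraints. Otherwise, no labeling satisfies more than a $2^{-\gamma r}$ fraction.*

The usual clause–variable game has degrees 3 and 5. Taking three copies of each clause and five of each variable, before repetition, gives degree 15 and preserves the value.

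We also need a small sample space.

**Claim 5** *For $M\ge8$ and $q\ge2$, one can construct in time polynomial in $M$ and $q$ a list $\Omega$ of $H=16q^8\lceil\log(Mq)\rceil$ points of $[q]^M$ with the following property. Any prescribed values on any $k\le8$ coordinates are taken by at most a $2q^{-k}$ fraction of the list.*

**Proof.** It suffices to treat $k=8$, since the other cases follow by summation. There are at most $(Mq)^8$ prescriptions. Let $\Phi$ be the sum, over all of them, of $2^a$, where $a$ is the number of points chosen so far that obey the prescription.

A uniformly random new point multiplies $\Phi$ by $1+q^{-8}$ in expectation. The method of conditional expectations finds a point that does no worse. After $H$ steps, every count satisfies
$$a\le8\log(Mq)+Hq^{-8}\log e\le2Hq^{-8}.\qquad\square$$

**Proof of Theorem 2.3.** Take an instance from Theorem B.1 with $\nu$ vertices, degree $\Delta=15^r$ and $m=\Delta\nu/2$ constraints. Put
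$$q=2\cdot7^r\Delta,\qquad g=2^{\gamma r/2}/64,\qquad Q=2q^7\nu.$$
We build an instance with $OPT\le Q$ if the formula is satisfiable, and $OPT>gQ$ otherwise.

*The template.* The *gadget* of a constraint $e=UV$ has sources $s_U,s_{e,\sigma},s_{V,\rho}$ and sinks $t_{U,\sigma},t_{e,\rho},t_V$, for all $\sigma\in\Sigma$ and $\rho\in\Sigma'$. It thus has equally many sources and sinks. Its edges are:

- the *label edges* $s_Ut_{U,\sigma}$ and $s_{V,\rho}t_V$;
- the *link edges* $s_{e,\sigma}t_{U,\sigma}$, $s_{e,\sigma}t_{e,\pi_e(\sigma)}$ and $s_{V,\rho}t_{e,\rho}$.

The *template* is the union of the gadgets, with equally named vertices identified. Each of its vertices lies in at most $\Delta$ gadgets. A source–sink pair that is not an edge of the template is called *foreign*.

Suppose a perfect matching of a gadget matches $s_U$ to $t_{U,\sigma}$. It must then match $s_{e,\sigma}$ to $t_{e,\pi_e(\sigma)}$, and hence $s_{V,\pi_e(\sigma)}$ to $t_V$. So its two label edges satisfy $e$. Conversely, any two label edges that satisfy $e$ extend by link edges to a perfect matching of the gadget.

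By König's theorem we can color the constraints with $\Delta$ colors so that each color class is a matching. Gadgets of the same color are disjoint, and no template edge joins two of them.

*Coordinates.* Partition the label edges into stars centered at the vertices $s_U$ and $t_V$. Partition the three kinds of link edges into stars centered at $t_{U,\sigma}$, $t_{e,\pi_e(\sigma)}$ and $s_{V,\rho}$, respectively. Every vertex lies in at most two stars.

Create one coordinate for each label star and two for each link star. Let $J_u$ consist of the coordinates of the stars containing $u$, padded with private coordinates so that $|J_u|=4$. Let $M$ be the total number of coordinates.

A source and a sink share a star exactly when they are adjacent, and then they share only one. Define the *price* of a source–sink pair $uv$ as $q^{|J_u\cup J_v|}$. It equals
$$q^6\text{ for link edges},\qquad q^7\text{ for label edges},\qquad q^8\text{ for foreign pairs}.$$

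*The days.* Take $\Omega$ from Claim 5. There is one day for each color $i$ and each $\omega\in\Omega$. Its active vertices are the pairs $(u,\omega|_{J_u})$, where $u$ runs over the vertices of the gadgets of color $i$. The sets $A$ and $B$ consist of all pairs that are active on some day. Every day has equally many active sources and sinks.

Each template vertex has at least one copy, so $M\le4N$. Therefore
$$h=\Delta H\le2^{O(r)}\log N. \tag{3}$$

Use timeslots of $1/N$ hours. Place the sources at distinct times in $[6{:}00,7{:}00)$ and the sinks at distinct times in $[14{:}00,15{:}00)$. On each day, let the requirement rise by one at each active source and fall by one at each active sink. With the stated shift type, this is an instance with core hours and $W=1$. The construction takes time $n^{O(r)}$.

*Satisfiable formulas.* Take all link edges and the $\nu$ label edges of a satisfying labeling. For each such edge $uv$, join all copies of $u$ and $v$ that agree on $J_u\cap J_v$. The number of edges created is at most the price of $uv$. Every day now has a perfect matching. There are at most $3\cdot7^rm\le q\nu$ link edges, so
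$$OPT\le q^6\cdot q\nu+q^7\nu=Q.$$

*Unsatisfiable formulas.* Suppose that a graph $G$ with at most $gQ$ edges serves all days. For $\omega\in\Omega$, let $G_\omega$ consist of the pairs $uv$ of template vertices for which $G$ joins $(u,\omega|_{J_u})$ to $(v,\omega|_{J_v})$.

By Claim 5, an edge of $G$ between copies of $u$ and $v$ contributes to $G_\omega$ for at most a $2/\mathrm{price}(uv)$ fraction of the points $\omega$. So some $G_\omega$ has total price at most $2|G|\le4gq^7\nu$. Fix this $\omega$. Then $G_\omega$ contains at most $4g\nu$ label edges and at most $4g\nu/q$ foreign pairs.

Give each Label-Cover vertex the list of labels whose label edges lie in $G_\omega$. Since $q\ge64g$, the foreign pairs of $G_\omega$ touch at most
$$2\Delta\cdot4g\nu/q\le m/4$$
gadgets. Consider an untouched gadget, of color $i$. The perfect matching of day $(i,\omega)$ matches its vertices among themselves, along template edges. Hence the lists contain a pair of labels that satisfies its constraint.

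At most $\nu/8$ lists are longer than $32g$, and their vertices meet at most $m/4$ constraints. So at least $m/2$ constraints have a satisfying pair in two lists of length at most $32g$. Choosing a random label from each nonempty list satisfies an expected fraction of at least
$$\frac{1}{2(32g)^2}=2\cdot2^{-\gamma r}$$
of the constraints. This contradicts Theorem B.1.

*Choice of $r$.* For part (a), inequality (3) lets us choose a constant $r=\Theta(\log C)$ with $h\le C\log N$. The reduction is polynomial, and $g\ge C^\beta$ for a suitable $\beta$ and all large $C$.

For part (b), take $r=\lceil\log^kn\rceil$ for a constant $k\ge1$. The reduction is quasi-polynomial, $\log N=O(\log^{k+1}n)$, and $h=2^{O(r)}$. Since $g=2^{\Omega(r)}$, we have $h^\beta=o(g)$ for a small absolute constant $\beta$. If $k$ is so large that $(k+1)(1-\eta)<k$, then also $2^{\log^{1-\eta}N}=o(g)$. □

**Remark.** Condition 3 in the definition of core hours is needed for Corollary 2.4. Take $k$ copies of an instance from part (a), on the same days, and let $P=1/(2k)$. Measuring time in hours, put the sources of copy $i=0,\dots,k-1$ in $[6+2iP,\,6+(2i+1)P)$ and its sinks in $[13+(2i+1)P,\,13+(2i+2)P)$.

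The minimum length of 7h lets copy $i$ supply copy $i'$ exactly when $i'\ge i$. Each copy is balanced on each day, so by induction on $i$ no shift between different copies is used. Thus $N$ and $OPT$ are multiplied by $k$, while $h$ stays the same. Taking $k$ polynomially large shows that, without Condition 3, every constant ratio is NP-hard already for $h\le\eta\log N$, for every constant $\eta>0$.
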